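# Asymptotically Optimal Regret for Budgeted Multiple Play Bandits without Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeted multiple play bandit of Luedtke, Kaufmann and Chambaz, an agent draws a random set of arms of bounded expected cost and learns the reward of each. We ask what she loses if she learns only the total. We determine the optimal coefficient of $\log T$ in the regret for every one-parameter exponential family and every instance, thick margins included. For Gaussian rewards we evaluate it in closed form up to absolute constants and match this formula in polynomial time. The answer depends sharply on the family. With Gaussian or Poisson rewards, profitable arms must be switched off logarithmically often just to be checked. With bounded rewards, the law of the total reveals the means up to their labels, and such checks are needed only when the costs make the labels matter.

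## 1 Introduction

A bandit agent must learn which of $K$ arms are worth drawing while she collects their rewards. Lai and Robbins (1985) showed that this costs a regret of order $\log T$ over $T$ rounds and found the best coefficient. Anantharam et al. (1987) did the same for several draws per round, and Komiyama et al. (2015) showed that Thompson sampling attains their bound. Luedtke, Kaufmann and Chambaz (2019), henceforth LKC, give each arm a cost and bound the *expected* cost of each round. Their oracle splits the arms into a set $\mathcal L$ that is always drawn, a margin $\mathcal M$, and a set $\mathcal N$ that is never drawn. Only $\mathcal N$ contributes to their optimal coefficient, because the arms of $\mathcal L$ need be omitted only $o(\log T)$ times.

These results assume *attribution*: each reward comes with the name of the arm that produced it. In the motivating example of LKC, a firm running several advertising campaigns, this is often what is missing. The firm sees its weekly sales and nothing finer.

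In this paper the agent observes only the sum of the rewards drawn. Two difficulties appear. The noise of the optimal arms masks the arm being explored, and an unprofitable arm can hide in a profitable set. A budget in expectation offers a remedy: the agent can draw few arms in one round and spend more in others.

Our main contribution is to compute what this trade-off costs. Let $\Delta_a$ be the distance from the mean of arm $a$ to the value that would put it on the margin. For unit-variance Gaussian rewards, the optimal coefficient is within absolute constant factors of
$$
\sum_{a\in\mathcal N}\frac{\Delta_a+\sum_{b\in\mathcal L}\min(\Delta_a,\Delta_b)}{\Delta_a^2}+\sum_{a\in\mathcal L}\frac{|\mathcal L|-1}{\Delta_a}.
$$
For each optimal arm $b$, a suboptimal arm pays the cheaper of tolerating the noise of $b$ and switching $b$ off. The second sum is the price of checking the optimal arms. Arms on the margin cost nothing, however many there are.

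We then show that the second sum disappears for bounded rewards with equal costs, give the formula that applies in that case, and show that unequal costs can bring the sum back. We also prove that the exact coefficient is attainable in every exponential family. Finally, hard and soft budgets have the same coefficient in the classical multiple play model, but without attribution they can differ by a factor equal to the number of plays.

Section 2 sets up the problem. Section 3 gives the lower bound and its closed forms, Section 4 the algorithms, and Section 5 examples. Section 6 proves the closed forms and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Multiple plays bandit with cost constraint and no attribution

### 2.1 The sequential decision problem

Fix a nondegenerate canonical one-parameter exponential family $(\nu_x)_{x\in I}$, indexed by its mean, whose natural parameter space $\Xi$ is open. Arm $a$ has law $\nu_{\mu_a}$, with $\mu\in I^K$ unknown. Rewards are independent across arms and rounds. The costs $c_a>0$, the budget $B>0$ and the indifference point $\rho\ge0$ are known. For a vector $v$ and a set of arms $S$, write $v(S)=\sum_{a\in S}v_a$.

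A *design* is a family $n=(n_S)$ of nonnegative weights on the sets of arms. It is *admissible* if $\sum_Sn_S(c(S)-B)\le0$. In round $t$ the agent chooses an admissible probability distribution $Q_t$ and draws $S_t\sim Q_t$. She observes $S_t$ and the total $R_t=\sum_{a\in S_t}Y_a(t)$, and gains $R_t-\rho c(S_t)$.

Let $G^\star(\mu)$ be the largest expected gain of an admissible distribution, and put
$$
\Gamma_\mu(n)=\sum_Sn_S\big[G^\star(\mu)-\mu(S)+\rho c(S)\big],\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Gamma_\mu(Q_t).
$$
An algorithm is *uniformly efficient* if its regret is $o(T^\alpha)$ for all $\mu$ and all $\alpha>0$. We write $P^S_\mu$ for the law of the total over $S$, and $\mathrm{KL}_S(\mu,\theta)=\mathrm{KL}(P_\mu^S,P_\theta^S)$.

### 2.2 Regret decomposition

The oracle solves a fractional knapsack problem, greedily in the ratios $\mu_a/c_a$. By duality,
$$
G^\star(\mu)=\min_{r\ge\rho}\psi_\mu(r),\qquad \psi_\mu(r)=(r-\rho)B+\sum_a(\mu_a-c_ar)_+ .
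$$
The minimizers form an interval $[r_-,r_+]$, and $r_+$ is the threshold $\rho^\star$ of LKC. From now on $r$ is the midpoint of this interval. Let $\mathcal L,\mathcal M,\mathcal N$ be the sets of arms whose ratio is above, equal to and below $r$, and put
$$
m=|\mathcal L|,\qquad \Delta_a=|\mu_a-c_ar|,\qquad w(S)=\Delta(S\triangle\mathcal L),\qquad\underline{\mathcal N}=\{a\in\mathcal N:c_ar_+\in I\}.
$$
The slopes of $\psi_\mu$ leave two cases.

- **Regular case**, $r_-=r_+$. Then $c(\mathcal L)<B$, and either $r=\rho$ or $c(\mathcal L\cup\mathcal M)>B$. The three sets are those of LKC. We put $\kappa=1$.
- **Exact fit**, $r_-<r_+$. Then $c(\mathcal L)=B$ and $\mathcal M=\emptyset$. Here $r_+$ is the smallest ratio in $\mathcal L$, and $r_-$ is the largest of $\rho$ and the ratios in $\mathcal N$. We put $\kappa=2$.

**Proposition 1.** *Every design satisfies*
$$
\Gamma_\mu(n)=\sum_Sn_Sw(S)+(r-\rho)\sum_Sn_S\big(B-c(S)\big).\tag{1}
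$$
*For every design $n$ there is an admissible $n'\ge n$ with $\Gamma_\mu(n')\le\kappa\sum_Sn_Sw(S)$.*

So any set $S$, however large or small, can be observed at a price between $w(S)$ and $\kappa w(S)$. Call $S$ *free* if $w(S)=0$, that is, if $\mathcal L\subseteq S\subseteq\mathcal L\cup\mathcal M$. By Proposition 1, the free sets are exactly those that some optimal distribution can draw.

### 2.3 Related work

Rejwan and Mansour (2020) study total-reward feedback with unit costs and exactly $B$ draws per round. They obtain regret $O(KB\log T/\Delta_{\min})$ from Hadamard designs. Measuring many objects in overlapping batches goes back to the weighing designs of Hotelling (1944), and our Lemma 10 is a sparse random design of that kind. Gopalan et al. (2014) analyze Thompson sampling under aggregate feedback with finitely supported priors. Burnetas et al. (2018) use a dual decomposition like (1) for single plays under resource constraints.

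The form of our lower bound is due to Agrawal et al. (1989) and Graves and Lai (1997). Lattimore and Szepesvári (2017) attain such a bound for linear bandits with constant noise variance. Combes et al. (2017), Dong and Ma (2023) and Wagenmaker and Foster (2023) do so in general models, under regularity conditions and with a unique optimal decision, which excludes thick margins. We borrow the scheme of estimating, testing and committing from Lattimore and Szepesvári and from Dong and Ma. These general results leave the coefficient as an optimization problem, which here has $2^K$ variables. To our knowledge it has not been evaluated in this setting.

## 3 Regret Lower Bound

### 3.1 General exponential families

Say that $\theta\in I^K$ *agrees* with $\mu$ if $P^S_\theta=P^S_\mu$ for all free $S$. This implies $\theta(\mathcal L)=\mu(\mathcal L)$ and $\theta_a=\mu_a$ on $\mathcal M$. Let $\mathrm{Alt}$ be the set of $\theta$ that agree with $\mu$ and have $G^\star(\theta)>G^\star(\mu)$.

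**Lemma 2.** *The map $\theta\mapsto\mathrm{KL}_S(\mu,\theta)$ is finite and continuous. Moreover, let $\theta$ agree with $\mu$.*

*(a) If $\theta\in\mathrm{Alt}$ and $r'\in[r_-,r_+]$, then $\theta_a>c_ar'$ for some $a\in\mathcal N$, or $\theta_a<c_ar'$ for some $a\in\mathcal L$.*

*(b) If $\theta=\mu$ on $\mathcal L$ and $\theta_a>c_ar_+$ for some $a\in\mathcal N$, then $\theta\in\mathrm{Alt}$. The same holds if $\theta=\mu$ on $\mathcal N$ and $\theta_a<c_ar_-$ for some $a\in\mathcal L$.*

Let $N_S(T)$ count the rounds up to $T$ in which $S$ is drawn.

**Lemma 3.** *For a uniformly efficient algorithm and every $\theta\in\mathrm{Alt}$,*
$$
\liminf_T\frac{1}{\log T}\sum_S\mathbb E_\mu[N_S(T)]\,\mathrm{KL}_S(\mu,\theta)\ge1 .
$$

Call a design *sufficient* if $\sum_Sn_S\mathrm{KL}_S(\mu,\theta)\ge1$ on $\mathrm{Alt}$, and hence on its closure in $I^K$. Define
$$
C^\star(\mu)=\inf\{\Gamma_\mu(n): n\text{ admissible and sufficient}\}.
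$$

**Theorem 4 (Regret lower bound).** *Every uniformly efficient algorithm satisfies $\liminf_T\mathrm{Regret}(T)/\log T\ge C^\star(\mu)$.*

Theorem 8 will show that this bound is attained. We first evaluate it.

### 3.2 Gaussian rewards

Put
$$
H_{\mathcal N}=\sum_{a\in\mathcal N}\frac{\Delta_a+\sum_{b\in\mathcal L}\min(\Delta_a,\Delta_b)}{\Delta_a^2},\qquad H_{\mathcal L}=\sum_{a\in\mathcal L}\frac{m-1}{\Delta_a}.
$$

**Theorem 5 (Gaussian rewards).** *If $\nu_x=N(x,1)$, then for all means, costs, budgets and indifference points,*
$$
\kappa^{-2}\,(2H_{\mathcal N}+H_{\mathcal L})\le C^\star(\mu)\le\kappa\,(5H_{\mathcal N}+10H_{\mathcal L}).
$$
*In the regular case, if $m\ge1$ and all arms of $\mathcal L$ have the same gap $\Delta_0$, then*
$$
C^\star(\mu)=2H_{\mathcal N}+\frac{2(m-1)^2}{\Delta_0}.
$$

The upper bound comes from an explicit design. Each optimal arm is held out on its own. To explore at scale $x$, the agent switches off the optimal arms with gap at most $x$. She then tests the suboptimal arms with gap at most $x$ in random batches, whose mean size is at most the number of arms left on (singletons if none is left).

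The term $H_{\mathcal L}$ arises because mean can be moved between two arms without changing the law of their sum. The same is true of Poisson rewards. By Lemmas 2(b) and 3, if $m\ge2$ and $r_->0$, then in either family every uniformly efficient algorithm omits arms of $\mathcal L$ in $\Omega(\log T)$ rounds in expectation.

### 3.3 Families in which the total reveals the means

Call the family *rigid* if $P^S_\theta=P^S_\mu$ implies that $(\theta_a)_{a\in S}$ is a permutation of $(\mu_a)_{a\in S}$. For Bernoulli rewards this is classical: the means are read off the roots of the generating polynomial.

**Proposition 6.** *The family is rigid if its support is bounded or if $\Xi\ne\mathbb R$.*

This covers the binomial, gamma and negative binomial families. In a rigid family, playing optimally reveals the means in $\mathcal L$, but not which arm has which. This ambiguity is harmless if
$$
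\mu_b\ge c_ar_+\quad\text{for all }a,b\in\mathcal L.\tag{2}
$$
Condition (2) always holds when the costs are equal.

Let $D_k$ be the sum of the $m-k$ smallest gaps in $\mathcal L$. For $j\in\mathbb Z$, let $U_j=\{a\in\underline{\mathcal N}:2^j\le\Delta_a<2^{j+1}\}$ and $u_j=|U_j|$. Put
$$
H_{\rm bd}=\sum_{j:u_j>0}4^{-j}\min_{0\le k\le m}\big[(k+1)u_j2^j+(u_j+k)D_k\big],\qquad
H_{\rm swap}=\sum_{\substack{a,b\in\mathcal L\\ \mu_b<c_ar_-}}\frac{\min(\Delta_a,\Delta_b)}{(\mu_a-\mu_b)^2}.
$$

**Theorem 7 (Rigid families).**

*(a) For a rigid family and a regular instance, $C^\star(\mu)=0$ if and only if $\underline{\mathcal N}=\emptyset$ and (2) holds.*

*(b) Suppose that the rewards lie in $[0,1]$. Let $J\subset I$ be a compact interval containing all the means and the numbers $c_ar_+$, $a\in\underline{\mathcal N}$. There is $\gamma>0$, depending only on the family and on $J$, such that*
$$
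\gamma\,(H_{\rm bd}+H_{\rm swap})\le C^\star(\mu)\le5\,(H_{\mathcal N}+H_{\mathcal L}).
$$
*If (2) holds, then $\gamma H_{\rm bd}\le C^\star(\mu)\le4H_{\rm bd}$.*

## 4 Algorithms

To *probe* arm $a$, the agent draws $\{a\}$ with probability $\min(1,B/c_a)$, and nothing otherwise, until she has one observation of $a$. Both algorithms run in stages $s=3,4,\dots$ and do not need the horizon.

1. **Pilot.** Probe each arm until it has $\lceil\sqrt s\rceil$ pilot observations in all. Let $\hat\mu$ be their averages, rounded to multiples of $1/s$. If $\hat\mu\notin I^K$, replace it by a fixed point of $I^K$.
2. **Experiment and test**, as specified below.
3. **Commit.** If the test passes, play the greedy oracle for $\hat\mu$ during $\lceil e^s\rceil$ rounds. Otherwise, probe each arm $s^2$ times afresh and play the greedy oracle for these new averages during $\lceil e^s\rceil$ rounds.

### 4.1 An asymptotically optimal algorithm

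Enumerate, starting with $0$, the rational linear combinations of indicators of half-lines with rational endpoints. Let $\Phi_s$ consist of those among the first $s$ whose supremum norm is at most $\log s$. Put
$$
\mathrm{KL}^{(s)}(P,P')=\max_{\phi\in\Phi_s}\big\{P\phi-\log P'e^{\phi}\big\}.
$$
This is nonnegative and increases to $\mathrm{KL}(P,P')$, by the Donsker–Varadhan formula. Let $d_\infty$ be the Kolmogorov distance.

The admissible distributions form a polytope. Let $\hat{\mathcal Q}$ be the set of its vertices with $\Gamma_{\hat\mu}(Q)\le s^{-1/6}$. Let $\hat{\mathcal F}$ be the collection of sets they can draw, and let $g_s(\theta)=\max_{Q\in\hat{\mathcal Q}}\Gamma_\theta(Q)$.

*Free rounds.* For each $S\in\hat{\mathcal F}$, play a member of $\hat{\mathcal Q}$ that can draw $S$ until $s^2$ new totals of $S$ are observed. Call their empirical law $\tilde P^S$.

*Paid rounds.* Let
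$$
\mathcal B_s=\Big\{\theta:\ \max_{S\in\hat{\mathcal F}}d_\infty(P_\theta^S,P_{\hat\mu}^S)\le s^{-1/6},\ \ g_s(\theta)\ge1/\log s\Big\}.
$$
Choose $n^s$ to minimize $\Gamma_{\hat\mu}$ among the admissible designs of total mass $\lceil\log s\rceil$ such that
$$
\sum_Sn_S\,\mathrm{KL}^{(s)}(P^S_{\hat\mu},P^S_\theta)\ge1+1/\log s\quad\text{for all }\theta\in\mathcal B_s.\tag{3}
$$
Play $n^s/\lceil\log s\rceil$ for $\lceil\log s\rceil$ rounds. If no such design exists, put $n^s=0$ and skip this step.

*Test.* Let $N_S$ and $\hat P^S$ be the number and the empirical law of the totals of $S$ in all paid rounds so far. The test passes if $g_s\le2/\log s$ on
$$
\mathcal C_s=\Big\{\theta:\ \max_{S\in\hat{\mathcal F}}d_\infty(\tilde P^S,P_\theta^S)<s^{-1/2},\ \ \sum_SN_S\,\mathrm{KL}^{(s)}(\hat P^S,P^S_\theta)<s+\sqrt s\Big\}.
$$

**Theorem 8 (Optimality for exponential families).** *For every $\mu\in I^K$, this algorithm satisfies $\mathrm{Regret}(T)/\log T\to C^\star(\mu)$.*

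### 4.2 A polynomial-time algorithm

Here we take $I=\mathbb R$. Let $\hat r$ be the value of $r$ for $\hat\mu$. Put $a$ in $\hat{\mathcal M}$ if $|\hat\mu_a-c_a\hat r|\le s^{-1/6}$, and otherwise in $\hat{\mathcal L}$ or $\hat{\mathcal N}$ according to the sign.

*Experiment.* Take twice the design $n^\circ$ of Section 6.2, computed from the estimated sets and gaps. Add mass $s$ on $\hat{\mathcal L}$ and on each $\hat{\mathcal L}\cup\{a\}$, $a\in\hat{\mathcal M}$. Make the design admissible by the rule of Appendix A applied to $\hat\mu$. Round its mass up to an integer by adding a multiple of the greedy oracle for $\hat\mu$. Play the normalized design for that many rounds.

*Test.* Summing over all experiment rounds so far with $S_t\neq\emptyset$, put
$$
V=\sum_t\frac{\mathbf 1_{S_t}\mathbf 1_{S_t}^\top}{|S_t|},\qquad\hat\theta=V^{-1}\sum_t\frac{R_t\mathbf 1_{S_t}}{|S_t|}.
$$
The test passes if $V$ is invertible and each interval $\hat\theta_a\pm\sqrt{3s(V^{-1})_{aa}}$ lies where predicted: above $c_a\hat r$ for $a\in\hat{\mathcal L}$, below it for $a\in\hat{\mathcal N}$, and within $s^{-1/6}$ of it for $a\in\hat{\mathcal M}$.

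The design is a mixture of $O(K)$ fixed sets and size-biased product distributions. Each round therefore takes a number of arithmetic operations polynomial in $K$.

**Theorem 9.** *For arbitrary independent 1-sub-Gaussian rewards, this algorithm satisfies*
$$
\limsup_T\frac{\mathrm{Regret}(T)}{\log T}\le2\kappa\,(5H_{\mathcal N}+10H_{\mathcal L}).
$$

## 5 Examples

**Attribution can be worthless.** If $\mathcal L=\emptyset$, then in any family
$$
C^\star(\mu)=\sum_{a\in\underline{\mathcal N}}\frac{\Delta_a}{\mathrm{KL}(\nu_{\mu_a},\nu_{c_ar})},
$$
which is the coefficient of LKC. Indeed, the instance is regular, and by Lemma 2(a) the weights $1/\mathrm{KL}(\nu_{\mu_a},\nu_{c_ar})$ on singletons are sufficient. The converse follows by changing one arm at a time and applying data processing.

**Hard and soft budgets differ.** Take Gaussian rewards with positive means, unit costs, an integer $B$ and $\rho=0$. Suppose that more than $B$ arms share the largest mean. The coefficient is then $\sum_{\mathcal N}2/\Delta_a$, by the first example.

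Now impose $|S_t|\le B$ in every round. Since $w(S)\le r|S|$, a nonempty set loses $w(S)+r(B-|S|)\ge Bw(S)/|S|$. Lemma 3 gives $\sum_{S\ni a}\mathbb E N_S(T)/|S|\ge(2-o(1))\log T/\Delta_a^2$ for $a\in\mathcal N$. So the hard budget forces a coefficient of at least $B\sum_{\mathcal N}2/\Delta_a$.

**All arms profitable.** Let $\rho=1$ and $B>\sum_ac_a$. Take $K$ even and $\mu_a=c_a+\Delta_0$ for every arm, with $0<\Delta_0\le1/8$. With attribution the coefficient is zero. Without it, Theorems 5 and 7 give the following.

| Rewards | $C^\star(\mu)$ |
|---|---|
| Gaussian | $2(K-1)^2/\Delta_0$ |
| Bernoulli, all means $1/2$ | $0$ |
| Bernoulli, half the means $1/2$ and half $1/2+2\Delta_0$ | $\Theta(K^2/\Delta_0)$ |

## 6 Proofs of the Closed Forms

Write $\delta=\theta-\mu$ and $z_S=n_S/|S|$. Sums run over nonempty sets. By Proposition 1, $C^\star$ lies between the infimum of
$$
W(n)=\sum_Sz_S\,|S|\,w(S)
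$$
over sufficient designs and $\kappa$ times that infimum.

### 6.1 The price of one experiment

Let $k=|S\cap\mathcal L|$ and $D=\Delta(\mathcal L\setminus S)$. Then $|S|\ge k+|S\cap\mathcal N|$ and $w(S)=D+\Delta(S\cap\mathcal N)$. Expanding the product gives
$$
|S|\,w(S)\ge kD+\sum_{a\in S\cap\mathcal N}\big[(k+1)\Delta_a+D\big].\tag{4}
$$
Say that $S$ *separates* a pair if it contains exactly one of its members. We also have
$$
kD\ge\sum_{\substack{\{a,b\}\subseteq\mathcal L\\ \text{separated by }S}}\min(\Delta_a,\Delta_b),\qquad k\Delta_a+D\ge\sum_{b\in\mathcal L}\min(\Delta_a,\Delta_b).\tag{5}
$$
The next lemma nearly matches (4). It pays the term $kD$ once for a whole group of arms.

**Lemma 10.** *Let $A\subseteq\mathcal L$ and $\emptyset\ne U\subseteq\mathcal N$. Put $k=|A|$, $u=|U|$ and $D=\Delta(\mathcal L\setminus A)$. There are weights $z_S\ge0$ such that, for all $\delta\in\mathbb R^K$,*
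$$
\sum_Sz_S\delta(S)^2\ge\sum_{a\in U}\delta_a^2,\qquad\sum_Sz_S|S|w(S)\le(2k+1)\Delta(U)+(2u+4k)D .
$$

*Proof.* If $k=0$, give weight 1 to each singleton of $U$. Otherwise form a random set $\mathbf S$ by adding to $A$ each arm of $U$ independently with probability $p=k/(u+2k)$. Put $z_S=\mathbb P(\mathbf S=S)/(p(1-p))$.

The first claim holds because $\mathbb E\,\delta(\mathbf S)^2\ge\operatorname{Var}\delta(\mathbf S)=p(1-p)\sum_U\delta_a^2$. The second follows from
$$
\mathbb E\big[|\mathbf S|w(\mathbf S)\big]=(k+up)\big(D+p\Delta(U)\big)+p(1-p)\Delta(U),\qquad\frac{k+up}{p(1-p)}=2(u+2k).\qquad\square
$$

### 6.2 Proof of Theorem 5

Here $n_S\mathrm{KL}_S(\mu,\theta)=z_S\delta(S)^2/2$.

**Lower bound.** Every arm has $\Delta_a\ge c_a(r_+-r_-)/2$. By Lemma 2(b), the closure of $\mathrm{Alt}$ therefore contains $\mu+\kappa\Delta_ae_a$ for $a\in\mathcal N$, and $\mu+\kappa\Delta_a(e_b-e_a)$ for distinct $a,b\in\mathcal L$. So a sufficient design satisfies
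$$
\sum_{S\ni a}z_S\ge\frac{2}{\kappa^2\Delta_a^2}\quad(a\in\mathcal N),\qquad\sum_{S\text{ separating }\{a,b\}}z_S\ge\frac{2}{\kappa^2\min(\Delta_a,\Delta_b)^2}\quad(\{a,b\}\subseteq\mathcal L).
$$
Multiply (4) by $z_S$, sum, and use (5):
$$
\kappa^2W(n)\ge2H_{\mathcal N}+\sum_{\{a,b\}\subseteq\mathcal L}\frac{2}{\min(\Delta_a,\Delta_b)}\ge2H_{\mathcal N}+H_{\mathcal L}.
$$

**Upper bound.** For $x>0$, apply Lemma 10 with $A=\{b\in\mathcal L:\Delta_b>x\}$ and $U=\{a\in\mathcal N:\Delta_a\le x\}$, taking zero weights if $U$ is empty. Integrate these weights against $4x^{-3}dx$. If $m\ge2$, also add $2/\Delta_a^2$ to $z_{\mathcal L\setminus\{a\}}$ for each $a\in\mathcal L$. Call the resulting design $n^\circ$.

If $\delta(\mathcal L)=0$, then $\delta(\mathcal L\setminus\{a\})=-\delta_a$. Since $\int_\Delta^\infty4x^{-3}dx=2/\Delta^2$, such a $\delta$ satisfies
$$
\sum_Sz^\circ_S\delta(S)^2\ge2\sum_{a\notin\mathcal M}\delta_a^2/\Delta_a^2 .\tag{6}
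$$
By Lemma 2(a) with $r'=r$, the design is sufficient. Its cost $W(n^\circ)$ has four parts.

- The term $\Delta(U)$ of Lemma 10 integrates to $\sum_{\mathcal N}2/\Delta_a$.
- The terms $2k\Delta(U)+2uD$ contribute, for each $a\in\mathcal N$ and $b\in\mathcal L$,
$$
8\int_{\Delta_a}^\infty\big(\Delta_a\mathbf 1_{x<\Delta_b}+\Delta_b\mathbf 1_{x\ge\Delta_b}\big)\frac{dx}{x^3}.
$$
This equals $4\Delta_b/\Delta_a^2$ if $\Delta_b\le\Delta_a$. Otherwise it equals $4(1+t-t^2)/\Delta_a\le5/\Delta_a$, where $t=\Delta_a/\Delta_b$.
- The term $4kD$ integrates to at most $8H_{\mathcal L}$, because $k\le m-1$ whenever $D>0$.
- The sets $\mathcal L\setminus\{a\}$ cost $2H_{\mathcal L}$.

Hence $W(n^\circ)\le5H_{\mathcal N}+10H_{\mathcal L}$.

**Equal gaps.** Suppose $m\ge2$. For $a\in\mathcal L$, let $\delta^a$ equal $-\Delta_0$ at $a$, $\Delta_0/(m-1)$ on the rest of $\mathcal L$, and zero elsewhere. Then $\mu+\delta^a$ is in the closure of $\mathrm{Alt}$. With $k=|S\cap\mathcal L|$,
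$$
\sum_{a\in\mathcal L}\delta^a(S)^2=\frac{m\,k(m-k)\Delta_0^2}{(m-1)^2}.
$$
Adding the $m$ constraints shows that the terms $kD=k(m-k)\Delta_0$ in (4) contribute at least $2(m-1)^2/\Delta_0$. The other terms contribute at least $2H_{\mathcal N}$, as before.

Conversely, for $a\in\mathcal N$ put $z_S=2/\Delta_a^2$ on whichever of $\{a\}$ and $\mathcal L\cup\{a\}$ has the smaller $|S|w(S)$. This costs $2H_{\mathcal N}$. Put $z_S=2(m-1)/(m\Delta_0^2)$ on each $\mathcal L\setminus\{a\}$, which costs $2(m-1)^2/\Delta_0$. The design is sufficient, since $\delta(\mathcal L)=0$ and $|\delta_a|\ge\Delta_0$ for some $a\in\mathcal L$ imply $\sum_{\mathcal L}\delta_b^2\ge m\Delta_0^2/(m-1)$. For $m=1$ only the part concerning $\mathcal N$ is needed. $\square$

### 6.3 Proof of Proposition 6

Let $(\eta_a)$ and $(\eta'_a)$ be two lists of natural parameters whose totals have the same law.

Suppose $\sup\Xi<\infty$. The moment generating function of the total is finite at $t>0$ exactly when $t<\sup\Xi-\max_a\eta_a$. So the two maxima coincide. Divide out the corresponding factor and repeat. The case $\inf\Xi>-\infty$ is symmetric.

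Now suppose that the support lies in $[-M,M]$. The Laplace transform $L$ of the base measure is entire of order at most one. It has a zero, since otherwise Hadamard's theorem would give $L(z)=e^{\alpha z+\beta}$ and the family would be degenerate. Equality of the laws gives
$$
\prod_aL(z+\eta_a)=\text{const}\cdot\prod_aL(z+\eta_a')\qquad(z\in\mathbb C).
$$
Cancel the values common to both lists, and suppose that some remain. By symmetry the smallest is $\eta_1$. If $L(\zeta)=0$, then setting $z=\zeta-\eta_1$ shows that $L(\zeta+\eta'_a-\eta_1)=0$ for some $a$.

Iterating produces zeros $\zeta_i$ on a horizontal line, with increments in a fixed finite set of positive numbers. Hence $\sum_i\operatorname{Re}\zeta_i/(1+|\zeta_i|^2)=\infty$. But $e^{-Mz}L(z)$ is bounded and not identically zero on the right half-plane, so by the Blaschke condition this series converges. This is a contradiction. $\square$

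### 6.4 Proof of Theorem 7

By rigidity, any $\theta$ that agrees with $\mu$ permutes the means of $\mathcal L$. Under (2), Lemma 2(a) with $r'=r_+$ therefore gives
$$
\theta\in\mathrm{Alt}\ \Longrightarrow\ \delta_a>\Delta_a\text{ for some }a\in\underline{\mathcal N}.\tag{7}
$$

**Part (a).** If the two conditions hold, $\mathrm{Alt}$ is empty by (7). If either fails, Lemma 2(b) gives a member of $\mathrm{Alt}$, by raising an arm of $\underline{\mathcal N}$ or by transposing two means of $\mathcal L$. Its divergences are finite and vanish whenever $w(S)=0$, so $C^\star>0$.

Part (b) rests on two bounds for the information in a total.

**Lemma 11.** *If rewards lie in $[0,1]$, then $\mathrm{KL}_S(\mu,\theta)\ge2\delta(S)^2/|S|$. If moreover $\mu,\theta\in J^K$ differ on $S$ only at $a$, then $\mathrm{KL}_S(\mu,\theta)\le C_J\delta_a^2/|S|$, where $C_J$ depends only on the family and on $J$.*

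*Proof.* The Donsker–Varadhan inequality and Hoeffding's lemma give $\mathrm{KL}_S\ge\sup_\lambda\{\lambda|\delta(S)|-\lambda^2|S|/8\}$, which is the first bound.

For the second, fix a member $\nu$ of the family and let $f_x=d\nu_x/d\nu$. There are $\varepsilon,\Lambda>0$ such that $f_x\ge\varepsilon$ and $|f_x-f_{x'}|\le\Lambda|x-x'|$ on $[0,1]$ for $x,x'\in J$. Generate each reward in $S\setminus\{a\}$ from $\nu$ with probability $\varepsilon$, and from the residual law otherwise.

Condition on which rewards came from $\nu$, say $N$ of them, and on the values of the residual ones. Shuffle these $N$ rewards together with $Y_a$. If arm $a$ has mean $x$, the shuffled list has density $(N+1)^{-1}\sum_if_x(y_i)\ge\varepsilon$ with respect to $\nu^{\otimes(N+1)}$. Since $f_{\mu_a}-f_{\theta_a}$ has mean zero under $\nu$, the $\chi^2$ divergence between the two laws of the list is at most $\Lambda^2\delta_a^2/(\varepsilon(N+1))$.

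The total is a function of the list and the conditioning variables, and the latter have the same law under $\mu$ and $\theta$. Conclude by data processing, $\mathrm{KL}\le\chi^2$, and $\mathbb E[1/(N+1)]\le1/(\varepsilon|S|)$. $\square$

**Part (b), upper bounds.** By Lemma 11, (6) and Lemma 2(a), the design $n^\circ/4$ is sufficient. This gives $C^\star\le5(H_{\mathcal N}+H_{\mathcal L})$.

Under (2), apply Lemma 10 to each nonempty $U_j$. Take for $A$ the $k$ arms of $\mathcal L$ with the largest gaps, where $k$ attains the minimum in $H_{\rm bd}$, and multiply the weights by $4^{-j}/2$. The sum of these designs is sufficient by (7) and has $W\le2H_{\rm bd}$.

**Part (b), lower bound.** Let $n$ be sufficient. For each pair in $H_{\rm swap}$, transposing its means gives a member of $\mathrm{Alt}$, which only separating sets can detect. Lemma 11, (4) and (5) yield $W(n)\ge H_{\rm swap}/C_J$.

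Raising $a\in\underline{\mathcal N}$ to $c_ar_+$ gives $\sum_{S\ni a}z_S\ge1/(4C_J\Delta_a^2)$. Multiply the design by $4C_J$. For $u_j>0$, define
$$
y_k=\sum_{S:|S\cap\mathcal L|=k}z_S,\qquad y_{jk}=\sum_{S:|S\cap\mathcal L|=k}z_S\frac{|S\cap U_j|}{u_j}\le y_k .
$$
Then $\sum_ky_{jk}\ge4^{-j-1}$. Decrease the $y_{jk}$ so that equality holds. By (4),
$$
W(n)\ge\sum_ky_k\,kD_k+\sum_{j,k}y_{jk}\,u_j\big[(k+1)2^j+D_k\big].
$$
It remains to share the first sum among the scales. Let $y'_{jk}=(y_{jk}-\max_{i>j}y_{ik})_+$, an empty maximum being zero. Then $y'_{jk}\le y_{jk}$, and by telescoping $\sum_jy'_{jk}=\max_jy_{jk}\le y_k$. Moreover,
$$
\sum_ky'_{jk}\ge4^{-j-1}-\sum_{i>j}4^{-i-1}\ge4^{-j}/6 .
$$
Consequently
$$
W(n)\ge\sum_{j,k}y'_{jk}\big[(k+1)u_j2^j+(u_j+k)D_k\big]\ge H_{\rm bd}/6 .
$$
Undoing the scaling and averaging the two bounds gives $\gamma=1/(48C_J)$. $\square$

## 7 Conclusion

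Under a soft budget, the cost of losing attribution comes from the arms that the oracle always draws. Their noise must be tolerated or paid away, and whether they must also be checked depends on the family and on the costs.

Three limitations remain. For bounded rewards that violate (2), we determine the coefficient only through its variational formula, and our closed-form bounds need not match. All our guarantees are asymptotic, and recovering means from the law of a sum may take very long. Finally, we assume independent arms, which LKC do not.

## Appendix

### A Oracle strategy and alternatives

*Proof of Proposition 1.* Identity (1) follows from $G^\star=(r-\rho)B+\Delta(\mathcal L)$.

List the arms of ratio above $\rho$ by decreasing ratio, with ties in any order. Arms of ratio equal to $\rho$ may be appended. Let $S^-$ be the longest initial segment of cost below $B$, and let $S^+$ be the shortest of cost above $B$, if there is one. Put $E=\sum_Sn_S(c(S)-B)$. If $E>0$, add mass on $S^-$ until this sum vanishes. If $E<0$ and $S^+$ exists, do the same with $S^+$.

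In the regular case the added sets are free, and $S^+$ exists if $r>\rho$. So the last term of (1) vanishes and nothing is added to the first.

In the case of exact fit, let $d=(r_+-r_-)/2$. The set $S^-$ is $\mathcal L$ minus an arm of ratio $r_+$. The set $S^+$ is $\mathcal L$ plus an arm of ratio $r_-$, and if it does not exist then $r-\rho=d$. In each case $\Gamma_\mu(n')=\sum_Sn_Sw(S)+d|E|$. Finally, $d|c(S)-B|\le d\,c(S\triangle\mathcal L)\le w(S)$. $\square$

*Proof of Lemma 2.* Finiteness follows from data processing. Let $\eta,\eta'$ be the natural parameters of $\mu,\theta$, let $b$ be the log-partition function, and let $R$ be the total over $S$. Then
$$
\mathrm{KL}_S(\mu,\theta)=\sum_{a\in S}\big[b(\eta'_a)-b(\eta_a)\big]-\mathbb E_\mu\log\mathbb E_\mu\big[e^{\sum_{a\in S}(\eta'_a-\eta_a)Y_a}\mid R\big].
$$
This is a difference of finite convex functions of $\eta'$ on an open set, so it is continuous.

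(a) If neither inequality holds for any arm, then $G^\star(\theta)\le\psi_\theta(r')=\psi_\mu(r')=G^\star(\mu)$.

(b) Every distribution optimal for $\mu$ still earns $G^\star(\mu)$ under $\theta$. By the two cases of Section 2.2, one of them can release a little budget at a loss of $r_+$ per unit. The budget comes from an arm of $\mathcal L\cup\mathcal M$, or from unspent budget, which is worth $\rho$ per unit. Under the first hypothesis, spending it on $a$ is a strict improvement. Likewise, one of them can absorb a little budget at a return of $r_-$ per unit, in an arm of $\mathcal M\cup\mathcal N$ or by leaving it unspent. Under the second hypothesis, taking it from $a$ is a strict improvement. $\square$

### B Proof of the lower bound

*Proof of Lemma 3.* Every distribution optimal for $\mu$ has $\Gamma_\theta=G^\star(\theta)-G^\star(\mu)>0$. By compactness, $\Gamma_\mu+\Gamma_\theta\ge2\varepsilon$ on all admissible distributions, for some $\varepsilon>0$.

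Let $A=\{\sum_{t\le T}\Gamma_\mu(Q_t)>\varepsilon T\}$. Markov's inequality and uniform efficiency give $\mathbb P_\mu(A)+\mathbb P_\theta(A^c)\le T^{-1+o(1)}$. By the Bretagnolle–Huber inequality and the chain rule, the left side is at least $\frac12\exp(-\sum_S\mathbb E_\mu[N_S(T)]\mathrm{KL}_S(\mu,\theta))$. $\square$

*Proof of Theorem 4.* The design $\mathbb E[N_S(T)]/\log T$ is admissible and has cost $\mathrm{Regret}(T)/\log T$. Write it as a nonnegative combination of vertices of the admissible polytope. Discard the optimal vertices, which changes neither the cost nor the information against any $\theta\in\mathrm{Alt}$. Along a sequence attaining a finite lower limit, the remaining coefficients are bounded. Any limit point is admissible, and is sufficient by Lemma 3. $\square$

### C Proofs for the algorithms

Constants may depend on the instance, and $s$ is assumed large. "With high probability" means with probability $1-O(s^{-4})$. Let $E_s$ be the event that $\|\hat\mu-\mu\|_\infty\le s^{-1/5}$ in stage $s$. Chernoff's bound gives $\mathbb P(E_s^c)\le\exp(-\Omega(s^{1/10}))$. Hence $\bar E_s=\bigcap_{\sqrt s\le j\le s}E_j$ holds with high probability.

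To prove $\limsup_T\mathrm{Regret}(T)/\log T\le C$, it suffices to check three properties.

1. *Cost.* On $E_s$ the experiment has expected regret at most $C+o(1)$. In any case its expected length is polynomial in $s$.
2. *Validity.* The probability of passing the test and committing to a suboptimal distribution is $O(e^{-s}s^{-2})$.
3. *Power.* The test passes with high probability.

Indeed, every round has $\Gamma_\mu(Q_t)\ge0$, and only stages $s\le\log T+1$ begin by time $T$. Their pilots cost $O(\sqrt{\log T})$ in total. The probes after a failed test cost $O(s^2)$ and lead to a suboptimal choice with probability $e^{-\Omega(s^2)}$.

For validity we use that the greedy oracle takes finitely many values, so it is optimal once its loss is small enough.

#### C.1 Proof of Theorem 8

The constant $C^\star$ is finite, since by Lemma 2(a) large weights on the singletons are sufficient. By Theorem 4 it is enough to check the three properties with $C=C^\star$.

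On $E_s$, the set $\hat{\mathcal Q}$ consists of the optimal vertices and $\hat{\mathcal F}$ of the free sets. Pinsker's inequality shows that $P^S_{\hat\mu}$ is within $O(s^{-1/5})$ of $P^S_\mu$ in total variation. So, uniformly in $P'$,
$$
\big|\mathrm{KL}^{(s)}(P^S_{\hat\mu},P')-\mathrm{KL}^{(s)}(P^S_\mu,P')\big|=O(s^{-1/5}\log s).\tag{8}
$$

**Cost.** Fix $\varepsilon>0$. Slightly inflating a near-optimal design and adding a little probing gives an admissible $n$ with three properties: $\Gamma_\mu(n)\le C^\star+\varepsilon$, every singleton has positive weight, and
$$
\inf_{\theta\in\mathrm{Alt}}\sum_Sn_S\mathrm{KL}_S(\mu,\theta)>1.\tag{9}
$$
We claim that $n$ satisfies (3) on $E_s$ for large $s$. Granting this, fill $n$ up to mass $\lceil\log s\rceil$ with an optimal vertex. On designs of this mass, $\Gamma_{\hat\mu}$ and $\Gamma_\mu$ differ by $o(1)$. So $\Gamma_\mu(n^s)\le C^\star+\varepsilon+o(1)$, as required.

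Suppose that the claim fails along stages $s_i\to\infty$, at points $\theta^i\in\mathcal B_{s_i}$. By (8) and monotonicity, for each fixed $j$,
$$
\limsup_i\sum_Sn_S\mathrm{KL}^{(j)}(P^S_\mu,P^S_{\theta^i})\le1.\tag{10}
$$

We first show that the $\theta^i$ stay in a compact subset of $I^K$. Suppose $\theta^i_a\to\sup I$ along a subsequence. As $\Xi$ is open, $\mathrm{KL}(\nu_{\mu_a},\nu_{\theta^i_a})\to\infty$, so Chernoff's bound gives $\nu_{\theta^i_a}(-\infty,\mu_a]\to0$. Choose a rational $x<\mu_a$ with $\nu_{\mu_a}(-\infty,x]>0$. A large multiple of $\mathbf 1_{(-\infty,x]}$, used as a test function for $S=\{a\}$, contradicts (10). The lower end of $I$ is symmetric.

We may thus assume $\theta^i\to\theta\in I^K$. Letting $i$ and then $j$ tend to infinity in (10) gives $\sum_Sn_S\mathrm{KL}_S(\mu,\theta)\le1$. This contradicts (9) once we show that $\theta$ is in the closure of $\mathrm{Alt}$.

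We use the inequality of Łojasiewicz (1959): if $F$ is real analytic on an open subset of $\mathbb R^K$ with nonempty zero set $Z$, then on each compact subset $\operatorname{dist}(\cdot,Z)^p\le C|F|$ for some $C,p>0$. Take
$$
F(\theta)=\sum_{S\text{ free}}\int\big(P^S_\theta(-\infty,x]-P^S_\mu(-\infty,x]\big)^2e^{-x^2}dx .
$$
This function is real analytic, because the distribution functions extend holomorphically in the parameters, with local bounds uniform in $x$. Its zeros are the vectors that agree with $\mu$, and $F(\theta^i)=O(s_i^{-1/3})$.

So some $\bar\theta^i$ agrees with $\mu$ and lies within $O(s_i^{-1/(3p)})$ of $\theta^i$. Now $g_{s_i}(\theta^i)\ge1/\log s_i$, and $g_{s_i}$ is a Lipschitz function that does not depend on $i$. Hence $G^\star(\bar\theta^i)-G^\star(\mu)=g_{s_i}(\bar\theta^i)>0$ for large $i$. Thus $\bar\theta^i\in\mathrm{Alt}$ and $\bar\theta^i\to\theta$, which proves the claim.

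**Validity.** By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mu$ violates the first condition of $\mathcal C_s$ with probability $O(e^{-2s})$. For each choice of functions $\phi_S\in\Phi_s$, the product of $e^{\phi_{S_t}(R_t)}/P^{S_t}_\mu e^{\phi_{S_t}}$ over the paid rounds has mean one. By Markov's inequality and a union bound, $\mu$ violates the second condition with probability at most $s^{2^K}e^{-s-\sqrt s}$.

If $\mu\in\mathcal C_s$ and the test passes, the committed distribution is a mixture of members of $\hat{\mathcal Q}$. It loses at most $2/\log s$, so it is optimal.

**Power.** Let $\bar n=\sum_{j\le s}n^j$. By Azuma's inequality, with high probability,
$$
|N_S\hat P^S\phi-\bar n_SP^S_\mu\phi|\le s^{2/3}\quad\text{for all }S\text{ and }\phi\in\Phi_s\cup\{1\}.
$$
Assume this, assume $\bar E_s$, and assume $\mu\in\mathcal C_s$. Let $\theta$ satisfy the first condition of $\mathcal C_s$ and have $g_s(\theta)>2/\log s$. Then $d_\infty(P^S_\theta,P_\mu^S)\le2s^{-1/2}$ on free sets, so $\theta\in\mathcal B_j$ for all $j\in[\sqrt s,s]$. Using $|\log P^S_\theta e^\phi|\le\log s$, then monotonicity, (3) and (8),
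$$
\begin{aligned}
\sum_SN_S\mathrm{KL}^{(s)}(\hat P^S,P_\theta^S)&\ge\sum_S\bar n_S\mathrm{KL}^{(s)}(P_\mu^S,P^S_\theta)-O(s^{2/3}\log s)\\
&\ge\sum_{\sqrt s\le j\le s}\Big(1+\frac1{\log j}\Big)-O(s^{4/5}\log^2s)>s+\sqrt s .
\end{aligned}
$$
These bounds are uniform in $\theta$. So no such $\theta$ is in $\mathcal C_s$, and the test passes. $\square$

#### C.2 Proof of Theorem 9

**Cost.** The numbers $r_\pm$ are weighted quantiles of the ratios, truncated below at $\rho$, so they are Lipschitz in $\mu$. On $E_s$ we therefore have $\hat r-r=O(s^{-1/5})$, and the three estimated sets are correct. The order of the arms under $\hat\mu$ is one that Appendix A allows for $\mu$, and the greedy oracle for $\hat\mu$ is optimal. The design $n^\circ$ is continuous in the gaps. By Proposition 1 the experiment costs at most $2\kappa W(n^\circ)+o(1)$. In any case its mass is $O(s)$, since the estimated gaps used exceed $s^{-1/6}$.

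**Validity.** The sets drawn in experiments depend only on the pilots and on the agent's randomization. Given these, $\hat\theta_a-\mu_a$ is sub-Gaussian with variance proxy $(V^{-1})_{aa}$. So all the intervals cover their means, except with probability at most $2Ke^{-3s/2}$.

Suppose that they do and that the test passes. Let $q$ be the inclusion probabilities of the greedy oracle for $\hat\mu$. By complementary slackness, $q=1$ on $\hat{\mathcal L}$, $q=0$ on $\hat{\mathcal N}$, and the budget is spent if $\hat r>\rho$. Since $G^\star(\mu)\le\psi_\mu(\hat r)$, its loss is at most
$$
\sum_a\big[(\mu_a-c_a\hat r)_+-q_a(\mu_a-c_a\hat r)\big]\le Ks^{-1/6},
$$
so it is optimal.

**Power.** Let $V_0=\sum_Sz^\circ_S\mathbf 1_S\mathbf 1_S^\top$. Let $V_1$ be the sum of $\mathbf 1_S\mathbf 1_S^\top/|S|$ over the nonempty sets among $\mathcal L$ and $\mathcal L\cup\{a\}$, $a\in\mathcal M$. On $\bar E_s$, Chernoff's bound for the numbers of draws gives, with high probability,
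$$
V\succeq1.9\,sV_0+\tfrac14s^2V_1 .
$$
The kernel of $V_1$ consists of the $\delta$ with $\delta(\mathcal L)=0$ that vanish on $\mathcal M$. By (6), $V_0+V_1$ is positive definite. Using $1/(V^{-1})_{aa}=\min\{\delta^\top V\delta:\delta_a=1\}$ and (6), we obtain
$$
(V^{-1})_{aa}\le\frac{(1+o(1))\Delta_a^2}{3.8\,s}\quad(a\notin\mathcal M),\qquad(V^{-1})_{aa}=O(s^{-2})\quad(a\in\mathcal M).
$$
The half-widths of the intervals are thus below $0.9\Delta_a$ off the margin and $O(s^{-1/2})$ on it. With high probability their centers are within $O(s^{-1/3})$ of the true means, and then the test passes. $\square$
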